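# Parameter Estimation Error in Gaussian Process Emulation with Analytic Correlation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emulators of deterministic simulations are often fitted by maximum likelihood, with a Gaussian correlation function and no nugget. Haaland, Wang and Maheshwari gave an approximate bound on the resulting parameter estimation error, presupposing that the estimates converge. Here that bound is replaced by a rigorous expansion for Gaussian, rational quadratic and other analytic correlation functions, in any dimension $d$ and with arbitrary regression functions. For a space-filling design with $n$ runs, the mean squared parameter estimation error at every input is at most $C/n$ times the nominal mean squared prediction error. This improves the earlier bound by a factor of order $n^{1+2/d}$. The correlation parameter estimates are asymptotically normal at rate $n^{-1/2-1/d}$, and plug-in prediction intervals have asymptotically exact coverage. For the Gaussian correlation, no emulator can improve on the order $1/n$.

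## 1 Background

An expensive computer code is commonly replaced by a Gaussian process emulator built from a limited number of runs. In the usual recipe, which goes back to [2], the correlation function is infinitely smooth, each input has its own correlation parameter, and these parameters are estimated by maximum likelihood and then treated as known. The cost of this last step is hard to assess, because the observations are noiseless and very strongly dependent.

Haaland, Wang and Maheshwari [1] split the emulation error into nominal, numeric and parameter estimation parts, and argue that small fill distance and large separation distance control all three. Their Theorem 5.1, on the third part, is approximate. It assumes that the estimates converge, and it identifies their variance with the inverse information. Approximations of this kind originate in [3, 4] and are used as design criteria in [5].

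Most rigorous fixed-domain results concern finitely smooth processes [6, 8, 9]. General conditions for efficient plug-in prediction are given in [7], and convergence rates that survive estimation of Matérn parameters are given in [10]. For the Gaussian correlation without noise, the closest earlier work is by Loh and Lam [11], who prove consistency of sieve maximum likelihood estimators on regular lattices; see also [12]. With a nugget, likelihood asymptotics for this correlation appear in [13], and a prediction error expansion appears in [14]. The recent preprint [15] treats efficient infill estimation for a broad class of models. Its hypotheses have not been compared in detail with those below, so it may overlap with part (b) of Theorem 4.1.

This article determines the size of the parameter estimation error for noiseless analytic processes on scattered designs. No convergence of the estimates is assumed. To my knowledge, neither the expansion in Theorem 4.1(a) nor the lower bound in Theorem 4.2 was previously available for these models, even on a lattice.

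## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$ be compact with non-empty interior, translated so that $0$ is an interior point. As in the examples of [1, Section 5], suppose
$$
f\sim{\rm GP}\big(h(\cdot)'\beta,\ \sigma^2\Phi({\rm diag}\{\varrho\}(\cdot-\cdot))\big).
$$
The design $X\subset\Omega$ consists of $n$ distinct points. The $p\ge0$ regression functions $h$ are arbitrary, except that the matrix $H$ with rows $h(x_i)'$ has rank $p$. The vector $\varrho$ ranges over a compact box $\mathcal R\subset(0,\infty)^d$, and its true value $\varrho_*$ is interior. Write $\eta=\log\varrho$ and $\theta=(\log\sigma,\eta)$.

Let $\hat f_\varrho$ be the best linear unbiased predictor (BLUP) computed with $\varrho$. Let $\hat\theta$ be the global maximum likelihood estimate, with $\beta$ and $\sigma>0$ unrestricted. Ties are broken by a measurable function of the least squares residuals. Expectations are over $f$, with $X$ fixed. The *nominal* and *parameter estimation* errors at $x$ are
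$$
P^2(x)=\mathbb E\{f(x)-\hat f_{\varrho_*}(x)\}^2\qquad\text{and}\qquad \mathbb E\{\hat f_{\hat\varrho}(x)-\hat f_{\varrho_*}(x)\}^2 .
$$
The cost of estimating $\beta$ is thus part of $P^2(x)$. Let $\hat P^2(x)$ be the formula for $P^2(x)$ evaluated at $\hat\theta$.

Write $\Phi(y)=\int e^{i\omega'y}s(\omega)\,d\omega$. The spectral density at $\eta$ is
$$
s_\eta(\omega)=e^{-\sum_i\eta_i}s(e^{-\eta_1}\omega_1,\dots,e^{-\eta_d}\omega_d).
$$

**Assumption 2.1.** *There are $\alpha\ge1$ and $c,C>0$ such that $s(\omega)\ge ce^{-C|\omega|^\alpha}$ for $\omega\ne0$ and $s(\omega)\le Ce^{-c|\omega|^\alpha}$ for $|\omega|\ge1$. For $\omega\neq0$, the map $\eta\mapsto s_\eta(\omega)$ is $C^3$, and its partial derivatives of order $j\le3$ at $\eta=0$ are at most $C(1+|\omega|^\alpha)^js(\omega)$ in absolute value.*

By rescaling, the corresponding bounds hold for $s_\eta$ uniformly over $\varrho\in\mathcal R$. The Gaussian correlation $e^{-|y|^2}$ satisfies the assumption with $\alpha=2$. The product Cauchy correlation $\prod_i(1+y_i^2)^{-1}$ satisfies it with $\alpha=1$. So does the rational quadratic $(1+|y|^2)^{-b}$, $b>0$, whose spectral density is a multiple of $|\omega|^{b-d/2}K_{b-d/2}(|\omega|)$, with $K$ the modified Bessel function.

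**Assumption 2.2.** *There are numbers $\gamma=\gamma_n\ge1$ with $\gamma_n=n^{o(1)}$ such that every point of $\Omega$ is within $\gamma n^{-1/d}$ of $X$, and every closed ball of radius $n^{-1/d}$ contains at most $\gamma$ points of $X$.*

Call the designs *space-filling* if $\gamma$ is bounded. By volume comparison, this holds whenever the fill distance is at most a fixed multiple of the separation distance. Independent uniform points in a cube almost surely satisfy the assumption with $\gamma=O(\log n)$.

Below, $c$ and $C$ are positive constants depending only on $\Omega,\Phi,\mathcal R$ and $p$, which may change between occurrences. All statements are for sufficiently large $n$, and all bounds are uniform in $x\in\Omega\setminus X$.

Section 3 relates the two design properties to the covariance matrix. Section 4 gives the main theorem and the lower bound, and Section 5 discusses their scope. Proofs are in the appendices.

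## 3 Sensitivity and Information

Let $C_0\ge1$ be the constant, depending only on $d$, that is fixed in Appendix A. Set
$$
k=\lceil4C_0\gamma n^{1/d}\rceil,\qquad \nu=n\gamma^{-d-4},\qquad \xi=(\xi_0,\dots,\xi_d)=\big(\log(\sigma/\sigma_*),\ k(\eta-\eta_*)\big).
$$
The rescaled parameter $\xi$ ranges over a product of intervals $\Xi$, and its true value is $0$. Let $K_\xi$ and $\Sigma_\xi$ be the covariance matrices of $f(X)$ and $f(X\cup\{x\})$.

The absence of large clusters limits how quickly any variance can change with the parameters. The proof of Proposition 3.1 is in Appendix A.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, every partial derivative $\partial$ in $\xi$ of order at most three satisfies*
$$
-C\Sigma_\xi\preceq\partial\Sigma_\xi\preceq C\Sigma_\xi,\qquad \xi\in\Xi. \tag{3.1}
$$
*Consequently,*
$$
e^{-C|\xi-\zeta|}\Sigma_\zeta\preceq\Sigma_\xi\preceq e^{C|\xi-\zeta|}\Sigma_\zeta,\qquad\xi,\zeta\in\Xi. \tag{3.2}
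$$

Both relations pass to the covariance matrix of any fixed linear transformation of $f(X\cup\{x\})$.

Small fill distance gives a bound in the opposite direction. The Bhattacharyya distance between centered Gaussian densities $p_K$ and $p_{\tilde K}$ is
$$
D(K,\tilde K)=-\log\int\sqrt{p_Kp_{\tilde K}}=\frac12\sum_j\log\cosh(\log t_j), \tag{3.3}
$$
where the $t_j^2$ are the eigenvalues of $K^{-1}\tilde K$. Let $J$ be the information matrix for $\xi$ at $0$, with entries $\frac12{\rm tr}(K_0^{-1}\partial_iK_0\,K_0^{-1}\partial_jK_0)$. The proof of Proposition 3.2 is in Appendix B.

**Proposition 3.2.** *Under Assumptions 2.1 and 2.2,*
$$
D(K_0,K_\xi)\ge c\nu\frac{|\xi|^2}{1+|\xi|}-n^{-10},\qquad\xi\in\Xi, \tag{3.4}
$$
*and $c\nu I\preceq J\preceq CnI$.*

The reason is that a space-filling design nearly determines all derivatives of the centered process at one point, up to order $cn^{1/d}$. The derivative with multi-index $\kappa$ scales exactly as $\sigma\varrho^\kappa$, so high derivatives are very informative about $\varrho$. The same scaling underlies flat limit expansions of kernel matrices [20], although here $\varrho$ is fixed and $n$ grows.

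## 4 Parameter Estimation

Let $\mathcal I$ be the information matrix for $\theta$ at $\theta_*$. The expected first-order approximation to the parameter estimation error is
$$
A(x)=\mathbb E\left[\frac{\partial\hat f_\varrho(x)}{\partial\theta'}\,\mathcal I^{-1}\,\frac{\partial\hat f_\varrho(x)}{\partial\theta}\right]_{\theta=\theta_*}.
$$
It does not depend on the parametrization. The proof of Theorem 4.1 is in Appendix C.

**Theorem 4.1.** *Under Assumptions 2.1 and 2.2, the following hold as $n\to\infty$, uniformly in $x\in\Omega\setminus X$.*

*(a) The parameter estimation error satisfies*
$$
\mathbb E\{\hat f_{\hat\varrho}(x)-\hat f_{\varrho_*}(x)\}^2=A(x)+O\big(n^{-3/2+o(1)}\big)P^2(x),\qquad A(x)\le\frac{C\gamma^{d+4}}{n}P^2(x).
$$
*The total error satisfies*
$$
P^2(x)\le\mathbb E\{f(x)-\hat f_{\hat\varrho}(x)\}^2\le\Big(1+\frac{C\gamma^{d+4}}n\Big)P^2(x).
$$

*(b) $\mathcal I^{1/2}(\hat\theta-\theta_*)$ converges in distribution to $N(0,I_{d+1})$. For space-filling designs, the asymptotic standard deviation of $\log\hat\sigma$ is of exact order $n^{-1/2}$, and that of each $\log\hat\varrho_i$ is of exact order $n^{-1/2-1/d}$.*

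*(c) $\sup_x|\log\{\hat P(x)/P(x)\}|=O_{\mathbb P}(\nu^{-1/2})$, and $\{f(x)-\hat f_{\hat\varrho}(x)\}/\hat P(x)$ converges in distribution to $N(0,1)$.*

### 4.1 Stationary Model

Consider space-filling designs with $p=0$. The approximate bound of [1, Theorem 5.1] is then $2|c_3|^2/s_2$, where $c_3=\partial\hat f_\varrho(x)/\partial\varrho$ and $s_2$ does not depend on $n$. Proposition 3.2 gives
$$
A(x)\asymp n^{-1-2/d}\,\mathbb E|c_3|^2,
$$
which is smaller than the expectation of that bound by a factor of order $n^{1+2/d}$. After integration over $\Omega$, Theorem 4.1 shows that the parameter term in the decomposition (2.4) of [1] is $O(n^{-1/2})$ times the nominal term.

The order $1/n$ cannot be improved by another estimator, by Bayesian averaging, or by any other use of the data. The proof of Theorem 4.2 is in Appendix D.

**Theorem 4.2.** *Let $\Phi(y)=e^{-|y|^2}$ and $p=0$, let $\sigma$ be known, and let the designs be space-filling. There is $c_1>0$ such that, for all large $n$, every $x\in\Omega\setminus X$ and every measurable $F:\mathbb R^n\to\mathbb R$,*
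$$
\sup_{\varrho\in\mathcal R}\frac{\mathbb E_\varrho\{f(x)-F(f(X))\}^2}{P_\varrho^2(x)}\ge1+\frac{c_1}n .
$$
*Here $P^2_\varrho(x)$ is the nominal error when $\varrho$ is the true value.*

### 4.2 Non-Stationary Model

Theorem 4.1 also holds for the two-scale covariance
$$
\sigma^2\sum_{l=1}^2w_l(u)w_l(v)\,\Phi\big(a_l\,{\rm diag}\{\varrho\}(u-v)\big),\qquad w_1^2+w_2^2=1,
$$
of the form in [1, Section 4.2], provided that the $a_l>0$ and the weights are known and the weights are constant on some cube in $\Omega$. They may be arbitrary elsewhere, and the constants now depend on the $a_l$ and on this cube.

Indeed, (3.1) holds for each summand and hence for their sum. The proof of (3.4) uses only the design points in one small cube. There the process is stationary, with a spectral density satisfying Assumption 2.1. Appendix C uses only Propositions 3.1 and 3.2 and the fact that $\sigma$ is a scale parameter.

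## 5 Discussion

For analytic correlation functions, the two space-filling properties have separate roles. Small fill distance supplies information about the parameters, while separation limits the emulator's sensitivity to them. Together they make the parameter estimation error a vanishing fraction of the nominal error at every input. In large samples, no additional design feature is needed to control this source of inaccuracy. Random designs change the bound on the fraction only by a power of $\log n$.

The results have limitations. They assume a correctly specified model, which is a strong assumption for the Gaussian correlation [23]. They also assume exact arithmetic, and they do not change the nominal or numeric bounds of [1]. The constants are not explicit and the power of $\gamma$ has not been optimized. Estimated non-stationarity weights are not covered, and the lower bound is proved only for the Gaussian correlation with mean zero.

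## Appendix A. Proof of Proposition 3.1

The following lemma is an inequality of Turán–Remez type, compare [16]. Its exponent is of order $k$, in place of the number of terms $n$. Step 1 uses the diagonal dominance device of [17].

**Lemma A.1.** *Let $Y=X\cup\{x\}$, let $v(\omega)=\sum_{y\in Y}c_ye^{i\omega'y}$ with $c_y\in\mathbb C$, and let $M(r)=\max_{[-r,r]^d}|v|$. For $0<r\le k$,*
$$
|v(\omega)|\le(2+|\omega|/r)^{Ck}e^{C|{\rm Im}\,\omega|}M(r),\qquad\omega\in\mathbb C^d, \tag{A.1}
$$
$$
\int_{[-r,r]^d}|v|^2\ge e^{-Ck}r^dM(r)^2. \tag{A.2}
$$

*Proof. Step 1: large real frequencies.* Greedy coloring splits $X$ into at most $\gamma$ classes, each with pairwise distances greater than $n^{-1/d}$. Give $x$ its own class. There are then $q\le2\gamma$ classes.

Fix a smooth probability density $\chi$ supported in $[-1,1]^d$. Put $\hat\chi(y)=\int e^{i\omega'y}\chi(\omega)d\omega$ and $T=C_0n^{1/d}$. Since $\hat\chi$ decays rapidly, a packing argument allows $C_0=C_0(d)$ to be chosen so that, on each class, the matrix $\{\hat\chi(T(y-\tilde y))\}$ has absolute off-diagonal row sums at most $1/2$. Its diagonal entries equal $1$. Data of modulus one on a class can therefore be interpolated by translates of $\hat\chi(T\cdot)$, with coefficients of modulus at most $2$.

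Hence, for each $t\in\mathbb R^d$ and each class $l$, there is a complex measure $\mu_l$ on $[-T,T]^d$, of total variation at most $2n$, such that
$$
\int e^{i\omega'y}d\mu_l(\omega)=e^{it'y}\qquad\text{for all $y$ in class $l$}.
$$
The convolution of the $q$ measures $\delta_t-\mu_l$ has a Fourier transform that vanishes on $Y$. It therefore integrates $v$ to zero.

Let $\|\omega\|_\infty=r\ge k$, so that $r\ge2qT$, and take $t=\omega/q$. One term in the expanded convolution is $\delta_\omega$. The others have total variation at most $(3n)^q$ and are supported in the cube of half-side $r(1-1/(2q))$. Thus
$$
M(r)\le(3n)^qM\big(\max\{k,\ r(1-1/(2q))\}\big).
$$
Iterate at most $1+2q\log(r/k)$ times. Since $2q^2\log(3n)\le k$ for large $n$,
$$
M(r)\le(er/k)^{k}M(k),\qquad r\ge k. \tag{A.3}
$$

*Step 2: complex frequencies.* Let $R=\max_{y\in\Omega}|y|$. If $|v(\omega)|\le B(1+|\omega|/r)^j$ on $\mathbb R^d$ for a positive integer $j$, then
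$$
|v(\omega)|\le2^{j/2}B(1+|\omega|/r)^{2j}e^{R|{\rm Im}\,\omega|}\qquad\text{on }\mathbb C^d. \tag{A.4}
$$
To see this, let $u$ be the unit vector in the direction of ${\rm Im}\,\omega$. The function
$$
z\mapsto e^{iRz}\,v({\rm Re}\,\omega+zu)\,(1-iz/r)^{-j}
$$
is bounded and holomorphic in the upper half-plane. On the real axis its modulus is at most $2^{j/2}B(1+|{\rm Re}\,\omega|/r)^j$. Apply the Phragmén–Lindelöf principle at $z=i|{\rm Im}\,\omega|$.

In particular, (A.3) and (A.4) give $|v|\le e^{Ck}M(k)$ on the complex polydisc of radius $3k$.

*Step 3: small cubes.* Fix $r\le k$, assume $v\not\equiv0$, and define
$$
W(b)=\sup_{a\in\mathbb R^d}\big|v\big(r\cos(a_1+ib),\dots,r\cos(a_d+ib)\big)\big|,\qquad b\ge0.
$$
By the three lines theorem, $\log W$ is convex. By the maximum principle, $W(b)$ is the maximum of $|v|$ on a product of filled ellipses with semi-major axis $r\cosh b$. So $W(0)=M(r)$ and $W(b)\ge M(r\cosh b)$.

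Choose $b_1$ with $r\cosh b_1=k$. Since $r\cosh(b_1+1)\le3k$, Step 2 gives $W(b_1+1)\le e^{Ck}W(b_1)$. By convexity, $W(b)\le e^{Ckb}M(r)$ for $b\le b_1$. It follows that
$$
M(\tilde r)\le(2\tilde r/r)^{Ck}M(r)
$$
for $r\le\tilde r\le k$, and then by (A.3) for all $\tilde r\ge r$. Now (A.4) gives (A.1).

Finally, (A.1) and Cauchy's estimate give $|\nabla v|\le e^{Ck}M(r)/r$ on $[-r,r]^d$. Thus $|v|\ge M(r)/2$ on a subcube of side $e^{-Ck}r$, which proves (A.2). $\square$

To prove the proposition, write $\|v\|_\eta^2=\int|v|^2s_\eta$. For real coefficients, the variance of $\sum_yc_yf(y)$ is $\sigma^2\|v\|_\eta^2$. Take $r=k^{1/\alpha}\in[1,k]$. On $[-r,r]^d$ we have $s_\eta\ge e^{-Ck}$, so (A.2) gives
$$
M(r)^2\le e^{Ck}\|v\|_\eta^2. \tag{A.5}
$$
By (A.1), (A.5) and Assumption 2.1, for a sufficiently large constant $t_0$,
$$
\int_{|\omega|>t_0r}(1+|\omega|^\alpha)^3|v|^2s_\eta\le\|v\|_\eta^2\,e^{Ck}\int_{t_0}^\infty(2+t)^{Ck}e^{-ckt^\alpha}dt\le\|v\|_\eta^2 .
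$$
On the complementary ball, $1+|\omega|^\alpha\le Ck$. Hence
$$
\int(1+|\omega|^\alpha)^j|v|^2s_\eta\le Ck^j\|v\|_\eta^2,\qquad j\le3. \tag{A.6}
$$
Differentiating under the integral, each derivative of $\|v\|_\eta^2$ of order $j\le3$ in $\eta$ is at most $Ck^j\|v\|_\eta^2$ in absolute value. Passing from $\eta$ to $\xi$ removes the factor $k^j$, and each derivative in $\xi_0$ multiplies the variance by $2$. This proves (3.1). Integrating the logarithmic derivative along a segment gives (3.2). $\square$

## Appendix B. Proof of Proposition 3.2

Two facts about polynomials are needed. The first is Lemma 1 of Madych and Nelson [18]. There is a positive integer $a_d$ with the following property. If a cube $B$ is divided into $j^d$ equal subcubes with $j\ge a_dL$, and $Y\subset B$ contains a point of each subcube, then every polynomial $Q$ of degree less than $L$ satisfies
$$
\sup_B|Q|\le e^{2da_dL}\sup_Y|Q|. \tag{B.1}
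$$
The second follows by expansion in Legendre polynomials, whose coefficients grow at most exponentially. If $Q(y)=\sum Q_\kappa y^\kappa$ has degree at most $L$, where $L\ge1$, then for every $r>0$,
$$
\max_\kappa|Q_\kappa|r^{|\kappa|}\le C^L\Big((2r)^{-d}\int_{[-r,r]^d}|Q|^2\Big)^{1/2}. \tag{B.2}
$$

*Step 1: recovering derivatives.* Put $\delta=\gamma n^{-1/d}$, $m=\lfloor\epsilon/\delta\rfloor$ and $L=2m$. The constant $\epsilon\le1/2$ is chosen below, and until then $C$ does not depend on it.

Let $B$ be the cube of side $3a_dL\delta$ centered at $0$. For small $\epsilon$ it lies in $\Omega$, and each of its subcubes of side $3\delta$ contains a design point. By (B.1), (B.2) and the Hahn–Banach theorem, for each $|\kappa|\le m$ there are real weights $w_y^\kappa$ on $X\cap B$ with
$$
\sum_yw^\kappa_yQ(y)=\partial^\kappa Q(0)\quad(\deg Q<L),\qquad \sum_y|w^\kappa_y|\le C^L\kappa!\,(L\delta)^{-|\kappa|}\le C^L\delta^{-|\kappa|}.
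$$
Let $v_\kappa(\omega)=\sum_yw^\kappa_ye^{i\omega'y}$. On $B$, the Taylor polynomial of $y\mapsto e^{i\omega'y}$ of degree $L-1$ has error at most $(|\omega||y|)^L/L!\le(C\delta|\omega|)^L$. Therefore
$$
|v_\kappa(\omega)-(i\omega)^\kappa|\le\delta^{-|\kappa|}(C\delta|\omega|)^L .
$$

For complex $a=(a_\kappa)_{|\kappa|\le m}$, put $Q_a(\omega)=\sum a_\kappa(i\omega)^\kappa$ and $v_a=\sum a_\kappa v_\kappa$. Let $r=L^{1/\alpha}$. Assumption 2.1 and (B.2) give
$$
\big\||\omega|^L\big\|_\eta\le(Cr)^L,\qquad \max_\kappa|a_\kappa|r^{|\kappa|}\le C^L\|Q_a\|_\eta .
$$
Because $\alpha\ge1$, we have $\delta r\le\delta L\le2\epsilon$. Hence
$$
\|v_a-Q_a\|_\eta\le C^L\|Q_a\|_\eta\sum_{|\kappa|\le m}(\delta r)^{L-|\kappa|}\le(C\epsilon)^m\|Q_a\|_\eta .
$$
Fix $\epsilon$ so that $C\epsilon\le e^{-1}$. Then
$$
\|v_a-Q_a\|_\eta\le e^{-m}\|Q_a\|_\eta\qquad\text{for all $a$ and all }\varrho\in\mathcal R. \tag{B.3}
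$$

Let $Z=f-h'\beta$. Let $G_\xi$ be the covariance matrix of $\{\partial^\kappa Z(0)\}_{|\kappa|\le m}$, which is nonsingular because $s>0$. Let $\tilde G_\xi$ be that of $\{\sum_yw_y^\kappa Z(y)\}_{|\kappa|\le m}$. By (B.3),
$$
(1-e^{-m})^2G_\xi\preceq\tilde G_\xi\preceq(1+e^{-m})^2G_\xi .
$$
By the min-max principle, replacing $G$ by $\tilde G$ changes each $\log t_j$ in (3.3) by at most $3e^{-m}$. Moreover, $D$ cannot increase when the data are replaced by a function of them. Thus
$$
D(K_0,K_\xi)\ge D(\tilde G_0,\tilde G_\xi)\ge D(G_0,G_\xi)-Cm^de^{-m}. \tag{B.4}
$$
The last term is at most $n^{-10}$, since $m=n^{1/d-o(1)}$.

*Step 2: scaling.* We have $G_\xi=\Delta G_0\Delta$, where $\Delta$ is diagonal with entries $e^{\lambda_\kappa}$ and
$$
\lambda_\kappa=\xi_0+k^{-1}\sum_{i=1}^d\kappa_i\xi_i .
$$
The numbers $t_j$ for the pair $(G_0,G_\xi)$ are therefore the singular values of $G_0^{-1/2}\Delta G_0^{1/2}$. The eigenvalues of this matrix are the $e^{\lambda_\kappa}$.

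Weyl's theorem [19] states that the logarithms of the singular values of a nonsingular matrix majorize the logarithms of the moduli of its eigenvalues. Since $\log\cosh$ is convex,
$$
D(G_0,G_\xi)\ge\frac12\sum_{|\kappa|\le m}\log\cosh\lambda_\kappa\ge\frac{c}{1+|\xi|}\sum_{|\kappa|\le m}\lambda_\kappa^2 .
$$
The second inequality uses $\log\cosh\lambda\asymp\lambda^2/(1+|\lambda|)$ and $|\lambda_\kappa|\le2|\xi|$, which holds because $m\le k$.

The second moment matrix of $(1,\kappa/m)$, averaged over $|\kappa|\le m$, converges to the corresponding matrix for the uniform distribution on a simplex. That limit is positive definite. Hence
$$
\sum_{|\kappa|\le m}\lambda_\kappa^2\ge cm^d(m/k)^2|\xi|^2\ge c\nu|\xi|^2 .
$$
Together with (B.4), this proves (3.4).

*Step 3: information.* By (3.1) and (3.3), $J\preceq CnI$ and
$$
D(K_0,K_\xi)=\tfrac18\xi'J\xi+O(n|\xi|^3),\qquad|\xi|\le1.
$$
Comparison with (3.4) on the sphere $|\xi|=1/n$ gives $J\succeq c\nu I$. $\square$

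## Appendix C. Proof of Theorem 4.1

Write $O_*(b_n)$ for a random quantity whose $L_j$ norm is at most $b_nn^{o(1)}$ for each fixed $j<\infty$, uniformly in $x$.

*Step 1: removing the mean.* Choose an $n\times(n-p)$ matrix $U$ with $U'H=0$ and $U'K_0U=I$. Put $z=U'f(X)$ and $\Gamma_\xi=U'K_\xi U$, so that $z\sim N(0,I)$ under the true parameters. Up to additive constants, the log-likelihood maximized over $\beta$ is
$$
\ell(\xi)=-\tfrac12\log\det K_\xi-\tfrac12z'\Gamma_\xi^{-1}z=\ell_z(\xi)+\tfrac12\log\det(H'K_\xi^{-1}H), \tag{C.1}
$$
where $\ell_z$ is the log-likelihood of $z$. The relative bounds (3.1) pass to $K_\xi^{-1}$, and then to the $p\times p$ matrix $H'K_\xi^{-1}H$. The last term in (C.1) therefore has bounded derivatives of orders one to three.

By (3.2), all $|\log t_j|$ for the pair $(K_0,K_\xi)$ are at most $C|\xi|$. Cauchy interlacing, applied separately to the positive and negative logarithms, gives
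$$
D(\Gamma_0,\Gamma_\xi)\ge D(K_0,K_\xi)-p\log\cosh(C|\xi|).
$$
Since $\nu\to\infty$, (3.4) also holds for $\Gamma$. Restriction to a subspace of codimension $p$ changes each trace defining $J$ by $O(1)$, so the information matrix of $z$ is $J+O(1)$.

*Step 2: locating the global maximum.* The argument follows the Hellinger method of [21]. Given $\xi\in\Xi$, increase its coordinate $\xi_0$ by $C_1/n$, and let $\zeta\in\Xi$ be within $1/n$ of the resulting point. For a large constant $C_1$, (3.2) gives
$$
K_\xi\preceq K_\zeta\preceq e^{C/n}K_\xi .
$$
The first expression in (C.1) then shows that $\ell(\zeta)\ge\ell(\xi)-C$ for all data. These points $\zeta$ occupy a volume of at least $cn^{-d-1}$.

Let $\tau_n=\nu^{-1/2}\log n$ and $t\ge\tau_n$. Since $\ell(\hat\xi)\ge\ell(0)$, the event $|\hat\xi|\ge t$ implies
$$
\int_{\zeta\in\Xi,\ |\zeta|\ge t/2}e^{\{\ell(\zeta)-\ell(0)\}/2}d\zeta\ge cn^{-d-1}.
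$$
By (C.1), the integrand has expectation at most $\exp\{-D(\Gamma_0,\Gamma_\zeta)+C|\zeta|\}$. In this region, $C|\zeta|$ is negligible compared with the lower bound (3.4). Markov's inequality yields
$$
\mathbb P(|\hat\xi|\ge t)\le Cn^{d+1}\exp\Big(-c\nu\frac{t^2}{1+t}\Big),\qquad t\ge\tau_n .
$$
Put $\mathcal E=\{|\hat\xi|\le\tau_n\}$. It follows that, for all fixed $a,b>0$,
$$
\mathbb E\big[e^{a|\hat\xi|};\,\mathcal E^c\big]=O(n^{-b}). \tag{C.2}
$$

*Step 3: expanding the estimate.* Let $E_i=\partial_i\Gamma_0$, which has bounded operator norm. The score $S=\nabla\ell_z(0)$ has
$$
S_i=\tfrac12(z'E_iz-{\rm tr}\,E_i),\qquad{\rm Cov}(S)=J+O(1).
$$
The entries of $\nabla^2\ell_z(0)+{\rm Cov}(S)$ are centered quadratic forms in $z$ with bounded operator norms, so they are $O_*(n^{1/2})$. By (3.1) and (3.2), the third derivatives of $\ell$ on $|\xi|\le1$ are bounded by $C(n+|z|^2)$.

On $\mathcal E$ the maximum is interior, and Taylor's formula gives $0=S-J\hat\xi+O_*(1)$. Using $\|J^{-1}\|\le C/\nu$ on $\mathcal E$ and (C.2) on its complement,
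$$
\hat\xi=J^{-1}S+O_*(n^{-1}). \tag{C.3}
$$
The inner product of $J^{-1/2}S$ with a unit vector is a centered Gaussian quadratic form with variance $1+o(1)$ and operator norm $O(\nu^{-1/2})$. After diagonalization, Lyapunov's theorem shows that it is asymptotically standard normal. Thus $J^{1/2}\hat\xi$ converges to $N(0,I)$. This vector differs from $\mathcal I^{1/2}(\hat\theta-\theta_*)$ by a nonrandom orthogonal matrix. For bounded $\gamma$, we have $J\asymp nI$ and $k\asymp n^{1/d}$. This proves (b).

*Step 4: expanding the emulator.* Let $\varepsilon=\{f(x)-\hat f_{\varrho_*}(x)\}/P(x)$. Under the true parameters, $\varepsilon$ is standard normal and independent of $z$. Under the parameter $\xi$, write the covariance matrix of these same linear combinations $(z,\varepsilon)$ as
$$
\begin{pmatrix}\Gamma_\xi&g_\xi\\ g_\xi'&q_\xi\end{pmatrix}. \tag{C.4}
$$
It satisfies (3.1) and (3.2), and equals the identity at $\xi=0$. Linear unbiased predictors differ from one another by linear functions of $z$. Consequently,
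$$
\hat f_\varrho(x)-\hat f_{\varrho_*}(x)=P(x)\,b_\xi'z,\qquad b_\xi=\Gamma_\xi^{-1}g_\xi. \tag{C.5}
$$
Here $b_0=0$. The vector $b_\xi$ and its first two derivatives have Euclidean norm at most $Ce^{C|\xi|}$.

On $|\xi|\le\tau_n$, the remainder $R_\xi=b_\xi-\sum_i\xi_i\partial_ib_0$ has norm at most $C\tau_n^2$ and Lipschitz constant at most $C$. Take a net of mesh $n^{-2}$ with polynomially many points. The Gaussian maximal inequality gives
$$
\Big\|\sup_{|\xi|\le\tau_n}|R_\xi'z|\Big\|_{L_j}\le C_j\big(\tau_n^2\sqrt{\log n}+n^{-3/2}\big).
$$
Let $B$ be the Gaussian vector with entries $(\partial_ib_0)'z$. Its covariance is bounded. The last display, (C.2) and (C.3) give
$$
b_{\hat\xi}'z=B'J^{-1}S+O_*(n^{-1}).
$$

It remains to separate $B$ from $S$. Let $\Pi$ project onto the orthogonal complement of the vectors $\partial_ib_0$. Define $\tilde S$ like $S$, with $\Pi E_i\Pi$ in place of $E_i$. Then $\tilde S$ is independent of $B$. Since $E_i-\Pi E_i\Pi$ has bounded rank and bounded norm,
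$$
S-\tilde S=O_*(1),\qquad{\rm Cov}(\tilde S)=J+O(1).
$$
Therefore $b_{\hat\xi}'z=B'J^{-1}\tilde S+O_*(n^{-1})$, and
$$
\mathbb E(B'J^{-1}\tilde S)^2={\rm tr}\{J^{-1}{\rm Cov}(B)\}+O(\nu^{-2}).
$$
By (C.5), this trace equals $A(x)/P^2(x)$, and it is at most $C/\nu$. The Cauchy–Schwarz inequality bounds the cross term with the remainder by $n^{-3/2+o(1)}$. This proves the first display in (a).

The total error is $P(x)(\varepsilon-b_{\hat\xi}'z)$. Since $\hat\xi$ is a function of $z$, the two terms are independent and their mean squares add, as in [3]. This completes (a).

*Step 5: estimated variance.* The nominal error is a minimum of variances over a set of predictors that does not depend on $\xi$. By (3.2), $|\log\{\hat P(x)/P(x)\}|\le C|\hat\xi|$ simultaneously for all $x$. By (C.3), $|\hat\xi|=O_{\mathbb P}(\nu^{-1/2})$. Part (c) now follows from (a) and Slutsky's lemma. $\square$

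## Appendix D. Proof of Theorem 4.2

Take $\sigma=1$. In this appendix, constants may also depend on $\sup_n\gamma_n$. Then $m\asymp k$, with $m$ as in Appendix B. The bounds used from Appendices A and B are uniform over $\varrho\in\mathcal R$.

Fix $\varrho$ and substitute $\omega_i=\sqrt2\varrho_iu_i$. The spectral measure becomes the standard normal law of $u$. Let $\langle\cdot,\cdot\rangle$ be the inner product of its complex $L_2$ space. Let $V$ and $V_+$ be the spans of the functions $e^{i\omega'y}$ for $y\in X$ and for $y\in X\cup\{x\}$, respectively.

The normalized prediction error corresponds to a unit vector $\psi\in V_+$ orthogonal to $V$. Let $\mathbb E_\psi$ and ${\rm Var}_\psi$ refer to the probability density $|\psi|^2$ with respect to the normal law.

**Lemma D.1.** *Uniformly in $\varrho$ and $x$, we have $\sum_{i=1}^d{\rm Var}_\psi(u_i^2)\ge ck^2$.*

*Proof.* Let $a_i=\partial/\partial u_i$, with adjoint $a_i^*=u_i-a_i$. The operator $N=\sum_ia_i^*a_i$ multiplies each Hermite polynomial by its degree. For $v\in V_+$, Mehler's formula reads
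$$
(2^{N/2}v)(u)=\mathbb E\,v(\sqrt2u+i\tilde u),\qquad\tilde u\sim N(0,I),
$$
as can be checked on each exponential. Using (A.1) and (A.5) with $r=\sqrt k$,
$$
\|2^{N/2}v\|^2\le e^{Ck}\|v\|^2\,\mathbb E\,e^{C\sqrt k(|u|+|\tilde u|)}\le e^{Ck}\|v\|^2 .
$$
Jensen's inequality gives
$$
\sum_i\|a_iv\|^2=\langle v,Nv\rangle\le Ck\|v\|^2,\qquad v\in V_+. \tag{D.1}
$$

Let $Q$ be the projection of $\psi$ onto polynomials of degree at most $m$. By (B.3), some $v\in V$ has $\|Q-v\|\le e^{-m}\|Q\|$. Then $\|Q\|^2=\langle\psi,Q-v\rangle\le e^{-m}\|Q\|$. Hence
$$
\langle\psi,N\psi\rangle\ge m(1-e^{-2m})\ge ck. \tag{D.2}
$$

Suppose the lemma fails, so that $k^{-2}\sum_i{\rm Var}_\psi(u_i^2)\to0$ along a sequence of $(n,\varrho,x)$. Put $\tilde a_i=a_i/\sqrt k$. Each $a_i$ maps $V_+$ into itself, so (D.1) gives $\|\tilde a^\kappa\psi\|\le C^{|\kappa|}$ for every $\kappa$. Since $[\tilde a_i,\tilde a_j^*]=\delta_{ij}/k$, reordering a fixed word $W$ in these operators changes $\langle\psi,W\psi\rangle$ by $O(1/k)$.

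The Bargmann transform [22] sends the normalized Hermite polynomials to the monomials $w^\kappa/\sqrt{\kappa!}$. It is an isometry into $L_2(\mathbb C^d,\pi^{-d}e^{-|w|^2}dw)$ and turns $a_i^*$ into multiplication by $w_i$. Let $\tilde\psi$ be the image of $\psi$, and let $\mu_n$ be the law of $\zeta=w/\sqrt k$ under the density $\pi^{-d}|\tilde\psi(w)|^2e^{-|w|^2}$. Then
$$
\int\bar\zeta^{\kappa}\zeta^{\lambda}d\mu_n=\langle\psi,\tilde a^\kappa(\tilde a^*)^\lambda\psi\rangle .
$$
After reordering, each such moment has modulus at most $C^{|\kappa|+|\lambda|}+o(1)$. A subsequence of $\mu_n$ therefore converges, with all moments, to a compactly supported probability measure $\mu$.

Let $\tilde x_i=\sqrt2\varrho_ix_i$. The function $a^\kappa\psi-(i\tilde x)^\kappa\psi$ has no term in $e^{i\omega'x}$, so it lies in $V$. Thus $\langle\psi,\tilde a^\kappa\psi\rangle=(i\tilde x/\sqrt k)^\kappa\to0$ for $\kappa\ne0$. It follows that
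$$
\int Q\,d\mu=Q(0)\qquad\text{for every holomorphic polynomial }Q. \tag{D.3}
$$

Since $u_i/\sqrt k=\tilde a_i+\tilde a_i^*$, its moments under $\mathbb E_\psi$ converge to those of $2\,{\rm Re}\,\zeta_i$ under $\mu$. By supposition, $|{\rm Re}\,\zeta_i|$ is then $\mu$-almost surely constant. If this constant were positive, $\zeta_i$ would lie on two bounded vertical segments avoiding $0$. Runge's theorem would give a polynomial equal to $1$ at $0$ and of modulus at most $1/2$ on both segments, contradicting (D.3).

So $\zeta_i$ is purely imaginary, and (D.3) applied to $\zeta_i^2$ forces $\zeta_i=0$. This holds for every $i$. Hence $\langle\psi,N\psi\rangle/k\to\int|\zeta|^2d\mu=0$, contradicting (D.2). $\square$

Next, we find a parameter at which the BLUP is sensitive. Use (C.4) with the current $\varrho$ as base point. The ratio of the nominal error at $\xi$ to that at $0$ is $q_\xi-g_\xi'\Gamma_\xi^{-1}g_\xi$. At fixed $\omega$,
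$$
\partial_{\eta_i}\log s_\eta=u_i^2-1,\qquad\partial_{\eta_i}^2\log s_\eta=-2u_i^2 .
$$
Differentiating at the base point gives
$$
\partial_{\eta_i}\log P_\varrho^2(x)=\mathbb E_\psi u_i^2-1,
$$
$$
\partial^2_{\eta_i}\log P^2_\varrho(x)={\rm Var}_\psi(u_i^2)-2\mathbb E_\psi u_i^2-2k^2|\partial_ib_0|^2, \tag{D.4}
$$
where $\partial_i=\partial/\partial\xi_i$ and $\partial_ib_0=\partial_ig_0$. By (A.6), $\mathbb E_\psi u_i^2\le Ck$.

Integrate (D.4) over base points $\eta$ in a fixed box contained in the interior of $\log\mathcal R$. The left side integrates to boundary values of the first derivative, which are $O(k)$. Summing over $i$ and applying Lemma D.1 shows that the average of $\sum_i|\partial_ib_0|^2$ is at least $c-C/k$. There are therefore a base point in this box and an index $i\ge1$ with $|\partial_ib_0|\ge c$.

The proof ends with Le Cam's two-point method. Compare this base point, labeled $0$, with the point labeled $1$ obtained by setting $\xi_i=\epsilon n^{-1/2}$. By (3.2), the Kullback–Leibler divergence between the data densities $p_0$ and $p_1$ is at most $C\epsilon^2$. Fix $\epsilon$ so that their total variation distance is at most $1/4$.

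By (C.5), the difference $\hat f_1(x)-\hat f_0(x)$ is centered normal under $p_0$, with standard deviation $\varsigma\ge cP_0(x)n^{-1/2}$. Its modulus exceeds $\varsigma/2$ with probability at least $1/2$. Hence, for any $F$,
$$
\sum_{j=0}^1\mathbb E_j\{F-\hat f_j(x)\}^2\ge\frac12\int\{\hat f_1(x)-\hat f_0(x)\}^2\min(p_0,p_1)\ge\frac{\varsigma^2}{32}\ge\frac{cP_0^2(x)}n .
$$
Since the mean is zero, $\hat f_j(x)$ is the conditional expectation of $f(x)$ under parameter $j$. Thus
$$
\mathbb E_j\{f(x)-F\}^2=P_j^2(x)+\mathbb E_j\{F-\hat f_j(x)\}^2 .
$$
Finally, $P_1(x)/P_0(x)\to1$ by (3.2), which proves the theorem. $\square$
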